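# On Distributed AMSGrad with Gradient Compression: Sharp Rates for Small Stabilizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Comp-AMS (Li, Karimi and Li, 2022) runs AMSGrad on averaged compressed gradients with error feedback. Its known guarantees degrade polynomially as the stabilizer $\epsilon$ decreases. For the same algorithm and assumptions, we prove a bound that holds for every learning rate and every $\epsilon\ge0$. It gives an $O(T^{-1/3})$ rate for the squared gradient norm, uniformly in $\epsilon$. We prove that this rate is sharp for small $\epsilon$, including its dependence on the dimension and the compression level. The exponent $1/3$ is already forced by Top-$k$ with exact gradients, whereas uncompressed AMSGrad attains $1/2$. Finally, we show that a change to one server update recovers the rate $\tilde O(\sigma/\sqrt{nT})$ with a small stabilizer, without bounded gradients or knowledge of the problem constants.

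## 1 Introduction

Suppose that $n$ workers and a server minimize a smooth non-convex function
$$f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad \theta\in\mathbb R^d,$$
where worker $i$ has stochastic gradients of $f_i$. We measure progress by $\mathcal G_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2$.

**Gradient compression.** To save communication, each worker sends a compressed vector and carries the unsent part over to the next round. For SGD, this *error feedback* preserves the leading term of the uncompressed rate.

**Adaptive optimization.** Li, Karimi and Li (2022) reach the same conclusion for AMSGrad, treating the stabilizer $\epsilon$ as a constant. Their theorem needs a learning rate $\eta=O(\epsilon)$, so it is informative only for $T\gg1/\epsilon$, while their experiments use $\epsilon=10^{-8}$. We determine what happens when $\epsilon$ is small.

**Our contributions.**

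- Theorem 1 bounds $\mathcal G_T$ for Comp-AMS with no restriction on $\eta$ or $\epsilon$. It retains the linear speedup for fixed $\epsilon$ and gives $O(T^{-1/3})$ even at $\epsilon=0$.
- Theorem 2 gives lower bounds for every $\eta$ and $\epsilon$. The two theorems determine the optimally tuned rate for small $\epsilon$ at any noise level, and for all $\epsilon$ with exact gradients. In particular, error feedback does not preserve the rate of AMSGrad uniformly in $\epsilon$.
- Theorem 3 removes the slowdown by computing the second moment from the momentum. Its leading term is proportional to $\sigma/\sqrt{nT}$ and depends only logarithmically on the compression level and on $\epsilon$.

## 2 Related Work

### 2.1 Distributed SGD with Compressed Gradients

**Error feedback.** The mechanism is due to Seide et al. (2014). Stich et al. (2018) and Karimireddy et al. (2019) analyze it through virtual iterates. EF21 with momentum (Fatkhullin et al., 2023) has linear speedup without any heterogeneity bound, using problem-dependent parameters.

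**Untuned learning rates.** Sadiev et al. (2025) prove $\mathbb E\|\nabla f\|=\tilde O(T^{-1/4})$ for normalized EF21 with momentum and untuned schedules. Their leading coefficient is polynomial in the compression level, and it does not vanish as $n\to\infty$ or $\sigma\to0$.

### 2.2 Adaptive Optimization

AMSGrad is due to Reddi et al. (2018). Without compression, adaptive methods have guarantees with mild dependence on $\epsilon$ (Ward et al., 2019; Alacaoglu et al., 2020; Défossez et al., 2022).

With biased compression, the results closest to Comp-AMS concern FedCAMS (Wang et al., 2022), Fed-EF-AMS (Li and Li, 2022) and MicroAdam (Modoranu et al., 2024). All three assume bounded gradients, require a learning rate that vanishes with $\epsilon$, and have bounds polynomial in $1/\epsilon$. We know of no earlier bound for this family that is uniform in $\epsilon$.

## 3 Communication-Efficient Adaptive Optimization

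### 3.1 Gradient Compressors

**Assumption 1.** The compressor is $q$-deviate for some $q\in[0,1)$: $\|\mathcal C(x)-x\|\le q\|x\|$ for all $x$.

For example, **Top-$k$** keeps the $k$ entries of largest magnitude and has $q^2=1-k/d$.

### 3.2 Comp-AMS and a Variant

**Algorithm 1 (Comp-AMS).** Start from $\theta_1$ with $e_{1,i}=m_0=v_0=\hat v_0=0$ and $\beta_1,\beta_2\in[0,1)$. For $t=1,\dots,T$:

1. Worker $i$ draws a stochastic gradient $g_{t,i}$ at $\theta_t$, sends $\tilde g_{t,i}=\mathcal C(g_{t,i}+e_{t,i})$, and sets $e_{t+1,i}=e_{t,i}+g_{t,i}-\tilde g_{t,i}$.
2. The server forms $\tilde g_t=\frac1n\sum_i\tilde g_{t,i}$ and $m_t=\beta_1m_{t-1}+(1-\beta_1)\tilde g_t$.
3. It sets $v_t=\beta_2v_{t-1}+(1-\beta_2)\tilde g_t^2$ and $\hat v_t=\max(\hat v_{t-1},v_t)$.
4. It sets $b_t=\sqrt{\hat v_t+\epsilon}$, $u_t=m_t/b_t$ and $\theta_{t+1}=\theta_t-\eta u_t$.

Operations are coordinatewise, with $0/0=0$ in step 4.

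**Algorithm 2** replaces $\tilde g_t^2$ by $m_t^2$ in step 3. Its memory and communication costs are the same. Without compression, this second-moment rule appears in AdaMomentum (Wang et al., 2021).

**Comparison with earlier analyses.** The usual virtual iterate divides the stored error by $b_t$. On a coordinate that has hardly been transmitted, this quotient blows up as $\epsilon\to0$. We instead work with the true iterates, truncate $1/b_t$ at a level used only in the proof, and sum the compression errors by parts.

## 4 Convergence Analysis

We keep the assumptions of Li, Karimi and Li (2022), listing boundedness last because Theorem 3 does not use it.

**Assumption 2.** Each $f_i$ is $L$-smooth, and $f(\theta_1)-\inf f\le\Delta$.

**Assumption 3.** Given the past, the $g_{t,i}$ are independent across workers, with means $\nabla f_i(\theta_t)$ and variances at most $\sigma^2$. Also, $\frac1n\sum_i\|\nabla f_i(\theta_t)-\nabla f(\theta_t)\|^2\le\sigma_g^2$.

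**Assumption 4.** $\|g_{t,i}\|\le G$.

Write $\omega=\frac q{1-q}$ and $\rho=\frac{\beta_1}{1-\beta_1}$. In the bounds below, a term with $\epsilon=0$ in its denominator is $+\infty$. Proofs are in Appendix A.

**Theorem 1.** *Let $C_0=\sqrt{(1+2\omega)^2G^2+\epsilon}$, $C_1=1+\rho+\omega$, $D=\sqrt{d/(1-\beta_2)}$, and*
$$R=\eta LD\omega G+2(\rho\eta LD)^2+2dC_1^2G^2/T.$$
*Under Assumptions 1–4, for all $\eta>0$ and $\epsilon\ge0$, Algorithm 1 satisfies*
$$\mathcal G_T\le8C_0\Big(\frac{\Delta}{\eta T}+\min\{\mathcal A,\mathcal B\}\Big),$$
*where*
$$\mathcal A=(1+\rho)\eta LD^2+\min\Big\{3D\sqrt R,\frac R{\sqrt\epsilon}\Big\},\qquad
\mathcal B=\frac{\eta L\sigma^2}{n\epsilon}+\frac{\eta^2L^2C_1^2G^2}{\epsilon^{3/2}}+\frac{C_1G^2d}{T\sqrt\epsilon}.$$
*If $\eta^2\le\epsilon^{3/2}/(8C_0C_1^2L^2)$, the factor $C_1^2G^2$ in $\mathcal B$ can be replaced by $\rho^2\sigma^2/n+\omega^2(\sigma^2+\sigma_g^2)$.*

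The bound $\mathcal B$ refines the original argument. For fixed $\epsilon$ and $\eta\propto\sqrt{n/T}$, it gives $O(1/\sqrt{nT}+(n+d)/T)$.

The new part is $\mathcal A$, which stays finite at $\epsilon=0$. Without compression ($q=0$), it gives $O(T^{-1/2})$ with $\eta\propto T^{-1/2}$. With compression, it contains a term of order $\sqrt\eta$. The next theorem shows that this term is necessary. Define
$$\mathcal L(p,Z)=\min\Big\{G^2,\ \sqrt{Z^2+\epsilon}\Big(\frac\Delta{\eta T}+\min\Big\{p^{3/4}\sqrt{\eta LZ},\ \frac{\eta^2L^2Z^2}{\epsilon^{3/2}}\Big\}\Big)\Big\}.$$

**Theorem 2.** *There is $c>0$, depending only on $\beta_1,\beta_2$, with the following property. Let $0<G^2\le L\Delta$, $d\ge3$, $\eta>0$, $\epsilon\ge0$ and $T\ge1$. In each case below, there is an instance satisfying Assumptions 1–4 on which Algorithm 1 obeys the stated bound.*

*(a) For $q\in[\frac12,1)$ and even $n$, with exact gradients and a suitable compressor: $\mathcal G_T\ge c\,\mathcal L(d,\omega G)$.*

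*(b) For Top-$k$ with $2\le k\le d/2$ and $n$ divisible by $4$, with exact gradients: $\mathcal G_T\ge c\,\mathcal L(k,G)$.*

*(c) For $q\in(0,1)$ and any $n\ge1$, with identically distributed workers, $\sigma\le G/2$ and a suitable compressor: $\mathcal G_T\ge c\,\mathcal L(d,G)$. Here $c$ also depends on $q$.*

In these instances, some coordinates have a small $b_t$ and move quickly uphill but slowly downhill. Their errors cancel over time, so the error buffers stay bounded while the loss rises. Another coordinate, with a large $b_t$, needs a persistently large gradient to remove the added loss.

**Corollary 1.** *Fix $\beta_1,\beta_2$. Let $q\ge\frac12$, $d\ge3$, $n$ be even, $G^2\le L\Delta$ and $T\ge d^3\omega^4$. Put $P=(\omega GL\Delta/T)^{1/3}$. Let $\mathcal G_T^*=\inf_\eta\sup\mathcal G_T$ for Algorithm 1, where the supremum is over instances satisfying Assumptions 1–4 with $\sigma_g=G$. Then*
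$$\mathcal G_T^*=O\Big(\min\Big\{G^2,\ C_0\sqrt d\,P,\ \frac{C_0}{\sqrt\epsilon}\Big(P^2+\sigma\sqrt{\frac{L\Delta}{nT}}\Big)\Big\}\Big).$$
*This is tight up to a constant if $\epsilon\le P^2/d$ or $\sigma\sqrt{L\Delta/(nT)}\le P^2$. In particular, for $\epsilon\le P^2/d$ and every $\sigma$,*
$$\mathcal G_T^*=\Theta\Big(\min\Big\{G^2,\ \sqrt d\,\Big(\frac G{1-q}\Big)^{4/3}\Big(\frac{L\Delta}T\Big)^{1/3}\Big\}\Big).$$

Thus, for small $\epsilon$, adding workers gives no worst-case speedup. By Theorem 2(b), Top-$k$ attains this rate when $k/d\le\frac12$ is a fixed ratio.

**Remark 1.** In Theorem 1 of Li, Karimi and Li (2022), the whole $\eta^2\sigma^2$ term is divided by $n$, although their Lemma 3 gives no such factor for the compression error. The factor cannot hold under the stated assumptions. For $\sigma_g=0$ and fixed $\eta$, their bound tends to zero as $n,T\to\infty$, contrary to Theorem 2(c). Their linear speedup for fixed $\epsilon$ is unaffected.

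**Linear Speedup.** Compression adds to the messages a difference of consecutive errors, which momentum attenuates by a factor $1-\beta_1$. Algorithm 2 uses this attenuation to keep $b_t$ small.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $T\ge2$. For arbitrary $\eta_0,\epsilon>0$, run Algorithm 2 with*
$$\beta_1=1-T^{-2/5},\qquad\beta_2=1-1/T,\qquad\eta=\eta_0d^{-1/2}T^{-7/10}.$$
*Let $A=\Delta/\eta_0+L\eta_0$ and $\zeta^2=\omega^2(\sigma^2+\sigma_g^2)$. Let $\Lambda=3\log(1+H+HM/\epsilon)$, where $H=(d+1)T^3$ and $M=(1+2\omega)^2(\sigma^2+\sigma_g^2+4A^2T^2)$. There is an absolute constant $C$ such that, if $T^{2/5}\ge C\omega\sqrt{d\Lambda}$, then*
$$\mathcal G_T\le C\Lambda\frac{\sqrt d\,A\sigma}{\sqrt{nT}}+C\Lambda^2\Big(\frac{d(A^2+\zeta^2+\sigma^2/n)}{T^{3/5}}+\frac{d^2\sigma^2}{nT}\Big)+C\epsilon.$$

With $\eta_0=1$ and $\epsilon=1/T$, the parameters use none of $L,\Delta,\sigma,\sigma_g,q,n$. At this same $\epsilon$, Comp-AMS with fixed $\beta_1,\beta_2$ has rate $\Theta(T^{-1/3})$ even with the best learning rate.

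## 5 Conclusion

With a small stabilizer, compression slows the worst-case rate of AMSGrad from $O(T^{-1/2})$ to $\Theta(T^{-1/3})$ despite error feedback. A change at the server restores the exponent $1/2$ and the linear speedup.

Our lower bounds concern constant learning rates and fixed $\beta_1,\beta_2$, and the instances depend on the hyperparameters. We do not determine the rate when $\epsilon>P^2/d$ and the noise term dominates. Unlike the bound of Sadiev et al. (2025), Theorem 3 depends on $d$, needs bounded heterogeneity, and uses the horizon $T$.

## A Proof of Convergence Results

The lemmas are stated and proved in Section A.4. Write $\beta=\beta_1$, $\nabla_t=\nabla f(\theta_t)$, $\bar g_t=\frac1n\sum_ig_{t,i}$, $\xi_t=\bar g_t-\nabla_t$ and $e_t=\frac1n\sum_ie_{t,i}$. For a sequence $x$, let
$$[x]_t=(1-\beta)\sum_{s=1}^t\beta^{t-s}x_s,\qquad \mathrm{rms}(x)^2=\frac1T\sum_{t=1}^T\|x_t\|^2.$$
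Put $e_t^+=e_{t+1}$ and $E=\mathrm{rms}(e^+)$. Both algorithms satisfy
$$\tilde g_t=\nabla_t+\xi_t+e_t-e_{t+1},\qquad m_t=[\tilde g]_t.\tag{1}$$
For each coordinate $j$, define
$$N_j=\max_{0\le\tau\le T}\sum_{s\le\tau}\Big(-\nabla_{s,j}\xi_{s,j}-\tfrac14\nabla_{s,j}^2\Big),\qquad
J_j=\max_{\tau\le T}\,(1-\beta)^2\sum_{s\le\tau}\beta^{2(\tau-s)}(e^+_s)_j^2.$$

### A.1 Proof of Theorem 1 and Corollary 1

By (1) and Lemma 1, $\|\tilde g_t\|\le(1+2\omega)G$, so $\|b_t\|_\infty\le C_0$. Coordinatewise,
$$|m_t|\le\max_{s\le t}|\tilde g_s|\le b_t/\sqrt{1-\beta_2},$$
so $\|u_t\|\le D$. We also have the trivial bound $\mathcal G_T\le G^2$.

**The bound $\mathcal A$.** Given the past, $\xi_{s,j}$ is centered and lies in an interval of length $2G$. By Hoeffding's lemma,
$$\exp\Big(\frac1{2G^2}\sum_{s\le\tau}\big(-\nabla_{s,j}\xi_{s,j}-\tfrac14\nabla_{s,j}^2\big)\Big)$$
is a supermartingale. Ville's inequality gives $\Pr(N_j\ge x)\le\exp(-x/(2G^2))$, so $\mathbb EN_j\le2G^2$. Moreover, $J_j\le\omega^2G^2$ and $E\le\omega G$. Hence the quantity $\mathcal R$ in Lemma 2 satisfies $\mathbb E\mathcal R\le R$. For every constant $\lambda\in(0,C_0]$, that lemma gives
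$$\mathcal G_T\le8C_0\Big(\frac\Delta{\eta T}+(1+\rho)\eta LD^2+\frac R\lambda+2\lambda D^2\,\mathbf 1\{\lambda>\sqrt\epsilon\}\Big).$$
The choices $\lambda=\sqrt R/D$ and $\lambda=\sqrt\epsilon$ give the two entries of the minimum in $\mathcal A$. If $\sqrt R/D>C_0$, then $24C_0D\sqrt R\ge G^2$ and the first bound is trivial.

**The bound $\mathcal B$.** This part uses virtual iterates as in Li, Karimi and Li (2022). We may assume $\epsilon>0$ and $\eta LC_1\le\sqrt\epsilon/2$, since otherwise $8C_0\mathcal B\ge G^2$. Let
$$r_t=\sum_{s\le t}(\bar g_s-m_s)=\rho[\bar g]_t+[e^+]_t,\qquad\text{so that }\|r_t\|\le(\rho+\omega)G.$$
With $b_0=\sqrt\epsilon$, set $x_t=\theta_t-\eta r_{t-1}/b_{t-1}$ and $x_t'=x_t-\eta\bar g_t/b_{t-1}$. Then
$$x_t'=\theta_t-\eta\frac{r_{t-1}+\bar g_t}{b_{t-1}},\qquad x_{t+1}=\theta_t-\eta\frac{r_{t-1}+\bar g_t}{b_t}.$$
Both points are within $\eta C_1G/\sqrt\epsilon\le G/(2L)$ of $\theta_t$, so $\|\nabla f\|\le2G$ on the segment between them. Therefore
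$$f(x_{t+1})\le f(x_t')+2\eta C_1G^2\|1/b_{t-1}-1/b_t\|_1.$$
These $\ell_1$ norms sum to at most $d/\sqrt\epsilon$.

Let $\|z\|_{(t)}^2=\sum_jz_j^2/b_{t-1,j}$. Conditioning on the past and using smoothness, then Young's inequality,
$$\begin{aligned}\mathbb E_tf(x_t')-f(x_t)&\le-\eta\Big\langle\nabla f(x_t),\frac{\nabla_t}{b_{t-1}}\Big\rangle+\frac\eta4\|\nabla_t\|_{(t)}^2+\frac{\eta^2L\sigma^2}{2n\epsilon}\\&\le-\frac\eta2\|\nabla_t\|_{(t)}^2+\eta\|\nabla f(x_t)-\nabla_t\|_{(t)}^2+\frac{\eta^2L\sigma^2}{2n\epsilon}.\end{aligned}$$
Summing over $t$ yields
$$\mathcal G_T\le2C_0\Big(\frac\Delta{\eta T}+\frac{\eta L\sigma^2}{2n\epsilon}+\frac{\eta^2L^2}{\epsilon^{3/2}}\mathbb E\,\mathrm{rms}(r)^2+\frac{2C_1G^2d}{T\sqrt\epsilon}\Big),$$
which implies the bound $\mathcal B$. For the last claim, Lemma 1 gives
$$\mathbb E\,\mathrm{rms}(r)^2\le2\rho^2\sigma^2/n+2\omega^2(\sigma^2+\sigma_g^2)+2C_1^2\mathcal G_T.$$
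Under the stated condition on $\eta$, the last summand contributes at most $\mathcal G_T/2$ and can be absorbed. ∎

**Proof of Corollary 1.** For the upper bound we may assume $P\le G$, since otherwise the minimum is $G^2$. The hypotheses imply $d\omega^2G^2/T\le P^2$.

The choice $\eta=\Delta/(T\sqrt dP)$ gives $R=O(P^2)$ and $\Delta/(\eta T)+\mathcal A=O(\sqrt dP)$. The choice
$$\eta=\min\Big\{\frac{\Delta\sqrt\epsilon}{TP^2},\sqrt{\frac{n\epsilon\Delta}{L\sigma^2T}}\Big\}$$
in $\mathcal B$ gives the last entry of the minimum.

Conversely, the weighted AM–GM inequality gives, for every $\eta$,
$$\frac\Delta{\eta T}+d^{3/4}\sqrt{\eta L\omega G}\ge\sqrt dP,\qquad\frac\Delta{\eta T}+\frac{(\eta L\omega G)^2}{\epsilon^{3/2}}\ge\frac{P^2}{\sqrt\epsilon}.$$
Since $C_0\le3\sqrt{\omega^2G^2+\epsilon}$, Theorem 2(a) matches the upper bound in both stated regimes. Finally, $\epsilon\le P^2/d$ and $P\le G$ imply $C_0=\Theta(G/(1-q))$. ∎

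### A.2 Proof of Theorem 2

We prescribe a trajectory and fit the objective to it, a general approach also used by Drori and Shamir (2020). Constants depend only on $\beta_1,\beta_2$, and also on $q$ in case (c).

**The common construction.** Use coordinates $(x,y,z)$ with $x\in\mathbb R^p$ and $y\in\mathbb R$, and start at the origin. In (a) and (c), $p=d-2$ and $z\in\mathbb R$. In (b), $p=k-1$, $z\in\mathbb R^k$, and any remaining coordinates are unused.

Let $t_0=\lceil\omega\rceil$ in (a), and $t_0=1$ otherwise. Take $K$ from Lemma 3. For sufficiently small constants $c_1\le1/80$ and $c_2\le1$, set
$$g=c_1G,\qquad Z=t_0g,\qquad B=\sqrt{Z^2+\epsilon},\qquad L'=L/8,$$
$$a=\frac1{3K}\min\Big\{\frac g{\sqrt p},\sqrt{\frac{\eta L'Z}{\sqrt p}},\frac{\eta L'Z}{\sqrt{p\epsilon}}\Big\},\qquad\Pi=\frac{pa^2}{K\sqrt{a^2+\epsilon}},$$
$$\gamma^2=c_2\min\Big\{g^2,B\Big(\frac\Delta{\eta T}+\Pi\Big)\Big\},\qquad\gamma>0.$$

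If the first entry defines $a$, then $\Pi\ge cg^2/B$. Otherwise, the second entry defines $a$ when it is at least $\sqrt\epsilon$, and the third does when it is not. Hence
$$\Pi\ge c\min\{g^2/B,\ p^{3/4}\sqrt{\eta LZ},\ \eta^2L^2Z^2/\epsilon^{3/2}\}.$$
So $\gamma^2\ge c\,\mathcal L(p,Z)$, and it suffices to arrange $\|\nabla f(\theta_t)\|\ge\gamma$ for all $t\le T$.

Take $\phi,\psi$ and the scalar sequence $x_t$ from Lemma 3. Let $X_t=\sum_{s\le t}(\phi'-\psi')(x_s)\,\mathbf 1\in\mathbb R^p$. That lemma and the choice of $a$ give
$$p\,\phi(x_{t+1})\ge t\eta\Pi,\qquad\|X_t\|\le Z,\qquad\|X_t-X_{t-1}\|\le g.\tag{2}$$

In each case we will choose an $L'$-smooth function $h$ with $h(0)=0$ and $\gamma\le|h'|\le g$. We will also choose messages in the $y$ coordinate whose AMSGrad iterates satisfy
$$h(y_{t+1})\ge-\Delta/2-t\eta\Pi\qquad(0\le t\le T).\tag{3}$$

Define $F(x,y)=\sum_j\phi(x^{(j)})+h(y)$ and $f=\Upsilon\circ F$. Here $\Upsilon(r)=r$ for $r\ge-\Delta/2$, while $\Upsilon'$ vanishes below $-3\Delta/2$ and is linear in between. Then $f(0)=0$, $\min f=-\Delta$ and $\|\nabla f\|\le\|\nabla F\|\le2g$. The smoothness constant of $f$ is at most $L'+4g^2/\Delta\le L/4$.

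By (2) and (3), $F\ge-\Delta/2$ at the prescribed points $(x_t\mathbf 1,y_t)$. There $\nabla f=\nabla F$, which has norm at least $\gamma$. It remains to prove (3) and to make the workers produce the prescribed average messages at these points. Algorithm 1 then follows the trajectory by induction.

**Case (a).** Let $h(y)=-\gamma y$. The $y$ messages are $g$ for $t\le t_0$, then $-Z$ once, and then $-\gamma$ forever.

The first $t_0+1$ messages, padded with zeros, have nonnegative partial sums, and so does their moving average. By Lemma 1(i), their contribution to $y_{t+1}$ is nonpositive. From time $t_0+1$ on, the $y$ entry of $b_t$ is at least $\sqrt{1-\beta_2}\,B$. Hence
$$-h(y_{t+1})\le\frac{t\eta\gamma^2}{\sqrt{1-\beta_2}\,B},$$
and (3) holds for small $c_2$.

Give half the workers $f+Gz/2$ and the other half $f-Gz/2$. Every worker is to send the prescribed $(x,y)$ message. Its $(x,y)$ error is then $w_{t+1}=(X_t,Y_t)$, where $Y_t=-t(g+\gamma)$ for $t\le t_0$ and $Y_t=-(t_0+1)\gamma$ afterwards. With $\underline t=\min(t,t_0)$ and $r=\|w_{t+1}\|$, we have
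$$r\le3g\underline t,\qquad r\le\|w_t\|+3g\le\|w_t+\nabla F\|+5g.$$
Since $t_0\le1/(1-q)$, it follows that
$$r^2-q^2\|w_t+\nabla F\|^2\le(1-q^2)r^2+10gr\le16gr\le48g^2\underline t.\tag{4}$$

In the $z$ coordinate, let the compressor receive $\pm I_t$ and leave the error $\pm q(I_t-G/4)$. Thus $I_1=G/2$ and $I_{t+1}=q(I_t-G/4)+G/2$. This sequence is strictly increasing, and $I_t\ge\frac G4\sum_{s=0}^{t-1}q^s\ge G\underline t/8$. So
$$q^2I_t^2-q^2(I_t-G/4)^2\ge q^2GI_t/4\ge G^2\underline t/128\ge48g^2\underline t.$$

Together with (4), this shows that each prescribed error has norm at most $q$ times that of the input. The inputs are distinct for different times and signs, because $I_t$ is positive and strictly increasing. Define $\mathcal C$ as prescribed on these inputs and as the identity elsewhere. It is $q$-deviate, and all gradients have norm at most $2g+G/2\le G$.

**The $y$ coordinate in (b) and (c).** Let $h'(y)=-\max\{\gamma,\min\{g,g-L'y\}\}$, with messages $h'(y_t)$. The first message is $-g$, so the $y$ entry of $b_t$ lies in $[\sqrt{1-\beta_2}\,B,B]$.

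Each step is at least $(1-\beta_1)\eta|h'(y_t)|/B$. Hence the sum of $|h'(y_s)|$ over iterates in $[0,g/L']$ is at most $Bg/((1-\beta_1)\eta L')+g$. Beyond that interval, $|h'|=\gamma$. Combining
$$y_{t+1}\le\frac{\eta\sum_{s\le t}|h'(y_s)|}{\sqrt{1-\beta_2}\,B}\qquad\text{and}\qquad-h(y)\le\frac{g^2}{L'}+\gamma y\quad(y\ge0),$$
we obtain, for $t\ge1$,
$$-h(y_{t+1})\le C\big(g^2/L+\eta\gamma g/B+t\eta\gamma^2/B\big).$$

The first term in parentheses is at most $c_1^2\Delta$, and the last is at most $c_2(\Delta+t\eta\Pi)$. If $\eta L'\le B$, the middle term is at most $g^2/L'$. Otherwise the first entry defines $a$, so $\Pi\ge cg^2/B$ and the middle term is $O(\sqrt{c_2}\,\eta\Pi)$. This proves (3) for small $c_1,c_2$.

**Case (b).** Let $\Psi(x,y)=\sum_j\psi(x^{(j)})+h(y)$. Give half the workers $2\Psi$. Their gradients have $k$ nonzero entries and are sent exactly. Give a quarter of the workers each of
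$$2f-2\Psi\pm\frac G{2\sqrt k}\sum_{l=1}^kz^{(l)}.$$
All local functions are $L$-smooth, have gradients bounded by $8g+G/2\le G$, and average to $f$.

By induction, a worker of the second kind compresses $(2X_t,0,\pm\frac G{2\sqrt k}\mathbf 1)$. The entries of $2X_t$ have magnitude at most $2g/\sqrt{k-1}<G/(2\sqrt k)$, so Top-$k$ sends exactly the $z$ block. These blocks cancel, and the average message is $\nabla\Psi$, as prescribed.

**Case (c).** Take $c_1\le q/4$ and $f_i=f$. Each stochastic gradient has the noise $\pm\frac G4(1+|\psi'(x^{(1)})|/a)$ in the $z$ coordinate, with independent fair signs. Define
$$\mathcal C(x,y,z)=\big(-a(4|z|/G-1)\mathbf 1,\ y,\ z\big)$$
at inputs where this satisfies the inequality of Assumption 1, and let $\mathcal C$ be the identity elsewhere.

On the trajectory, the displayed rule outputs $\psi'(x_t)\mathbf 1$ in the $x$ block and leaves the error $(X_t,0,0)$. It always applies, since $\|X_t\|\le g\le qG/4$ and the input has norm at least $G/4$. Finally, $\sigma\le G/2$ and $\|g_{t,i}\|\le2g+G/2\le G$. ∎

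### A.3 Proof of Theorem 3

Let $W=T^{2/5}=1+\rho$, $\bar\sigma=\sigma/\sqrt n$, $\alpha=A\sqrt{W/T}$ and $D=\sqrt{d\Lambda}\ge1$. Here $C$ denotes absolute constants.

**A likely event.** We have $\|\nabla_1\|^2\le2L\Delta\le A^2$ and $|u_{t,j}|\le\sqrt T$. Thus $\|\nabla_t\|\le A+TL\eta\sqrt{dT}\le2AT$. By (1) and Lemma 1, $\mathbb E\,\mathrm{rms}(m)^2\le M$.

We use the inequality of Dubins and Savage (1965). If $Q_t$ is a square-integrable martingale with $Q_0=0$ and predictable quadratic variation $V_t$, then
$$\Pr(\exists t:\ Q_t\ge x+yV_t)\le\frac1{1+xy}\qquad(x,y>0).$$
It gives $\Pr(N_j\ge x)\le4\bar\sigma^2/(4\bar\sigma^2+x)$.

Let $\Omega$ be the event that $\mathrm{rms}(m)^2\le HM$ and $N_j\le4\bar\sigma^2H$ for all $j$. Its complement has probability at most $(d+1)/H=T^{-3}$, so it contributes at most $4A^2/T$ to $\mathcal G_T$. Integrating the tail bound gives
$$\mathbb E[N_j\mathbf 1_\Omega]\le4\bar\sigma^2\log(1+H)\le2\bar\sigma^2\Lambda.$$

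**Bounding the updates.** Since $\beta_2^{T-1}\ge1/3$, coordinatewise
$$\frac1{3T}\sum_{s\le t}m_s^2\le\hat v_t\le\frac1T\sum_{s\le t}m_s^2.$$
As in the usual AdaGrad analysis (Ward et al., 2019; Défossez et al., 2022), comparison with an integral gives
$$\sum_tu_{t,j}^2\le3T\log\big(1+\mathrm{rms}(m)^2/\epsilon\big).$$
So $\mathrm{rms}(u)\le D$ on $\Omega$.

Put $Y=\mathrm{rms}(\nabla)$ and $\Xi=\mathrm{rms}([\xi])$. Orthogonality of the noise gives $\mathbb E\,\Xi^2\le\bar\sigma^2/W$. Since $[e-e^+]_t=([e^+]_{t-1}-e_t^+)/W$, equation (1) gives
$$\|b_T\|_\infty\le\sqrt\epsilon+\mathrm{rms}(m)\le\sqrt\epsilon+Y+\Xi+2E/W.\tag{5}$$

**Applying Lemma 2.** The parameters satisfy $\Delta/(\eta T)\le\sqrt d\,\alpha$ and $W\eta LD\le\alpha\sqrt\Lambda$. Also, $\sum_jJ_j\le TE^2/W^2$. Consequently,
$$\mathcal R\le\Phi^2:=4\alpha^2\Lambda+\frac{3E^2}{W^2}+\frac1T\sum_jN_j,\qquad\frac\Delta{\eta T}+W\eta LD^2\le D\Phi.$$
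Lemma 2 holds pathwise, so we may take $\lambda=\Phi/D$. With (5), it gives on $\Omega$
$$Y^2\le32D\Phi(\sqrt\epsilon+Y+\Xi+2\Phi),\qquad\text{hence}\qquad Y^2\le C(D\Phi\,\Xi+D^2\Phi^2+\epsilon).$$
Let $\bar\Phi^2=\mathbb E[\Phi^2\mathbf 1_\Omega]$. By Cauchy–Schwarz and Lemma 1,
$$\mathcal G_T\le C\Big(\frac{D\bar\Phi\bar\sigma}{\sqrt W}+D^2\bar\Phi^2+\epsilon+\frac{A^2}T\Big),\qquad\bar\Phi^2\le4\alpha^2\Lambda+\frac{3(\zeta^2+\omega^2\mathcal G_T)}{W^2}+\frac{2d\bar\sigma^2\Lambda}T.$$

Two terms on the right involve $\mathcal G_T$, which is finite. The term $CD^2\omega^2\mathcal G_T/W^2$ is at most $\mathcal G_T/4$ by the condition on $T$. The term $CD\omega\bar\sigma\sqrt{\mathcal G_T}/W^{3/2}$ is at most $\mathcal G_T/4+C^2D^2\zeta^2/W^3$. Absorbing both leaves
$$\mathcal G_T\le C\Big(\frac{\sqrt d\Lambda A\bar\sigma}{\sqrt T}+\frac{D\zeta\bar\sigma}{W^{3/2}}+\frac{d\Lambda\bar\sigma^2}{\sqrt{TW}}+\frac{d\Lambda^2A^2W}T+\frac{d\Lambda\zeta^2}{W^2}+\frac{d^2\Lambda^2\bar\sigma^2}T+\epsilon\Big).$$
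Substituting $W=T^{2/5}$ proves the theorem. ∎

### A.4 Intermediate Lemmata

**Lemma 1.**

*(i) If all partial sums of a real sequence $x$ are at least $-r$, with $r\ge0$, and $w_1\ge w_2\ge\dots\ge0$, then $\sum_tw_tx_t\ge-w_1r$.*

*(ii) Coordinatewise, $[x]_t^2\le[x^2]_t$. Also, $\mathrm{rms}([x])\le\mathrm{rms}(x)$.*

*(iii) Under Assumptions 1 and 3, $\mathbb E[E^2]\le\omega^2(\sigma^2+\sigma_g^2+\mathcal G_T)$. Under Assumptions 1 and 4, $\|e_t\|\le\omega G$.*

*Proof.* Part (i) is Abel summation, and (ii) follows from Jensen's inequality. For (iii), Assumption 1 gives $\|e_{t+1,i}\|\le\sum_{s\le t}q^{t+1-s}\|g_{s,i}\|$, which proves the second claim. Young's convolution inequality then gives $E^2\le\frac{\omega^2}{nT}\sum_{t,i}\|g_{t,i}\|^2$. Taking expectations proves the first. ∎

**Lemma 2.** *Under Assumption 2, consider any sample path of either algorithm, any $D\ge\mathrm{rms}(u)$ and any $\lambda>0$. Then*
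$$\frac{\mathrm{rms}(\nabla)^2}{8\max\{\|b_T\|_\infty,\lambda\}}\le\frac\Delta{\eta T}+(1+\rho)\eta LD^2+\frac{\mathcal R}\lambda+2\lambda D^2\,\mathbf 1\{\lambda>\sqrt\epsilon\},$$
*where*
$$\mathcal R=\eta LDE+2(\rho\eta LD)^2+\frac1T\Big(\rho\|\nabla_1\|^2+\sum_j(N_j+2J_j)\Big).$$

*Proof.* Fix a coordinate and omit its index. Write $a_t$ for that coordinate of $\nabla_t$, and let
$$\delta_t=a_{t+1}-a_t,\qquad S_\tau=\sum_{t\le\tau}a_t^2,\qquad\Gamma=\sum_{t\le T}(a_t-[a]_t)^2.$$

**Unweighted partial sums.** Fix $\tau\le T$ and put $\alpha_s=1-\beta^{\tau+1-s}$, so that $\alpha_{\tau+1}=0$. Then $\sum_{t\le\tau}[a\tilde g]_t=\sum_{s\le\tau}\alpha_sa_s\tilde g_s$. We insert (1). By Lemma 1(i) and (ii),
$$\sum_{s\le\tau}\alpha_s(a_s^2+a_s\xi_s)\ge\frac34\sum_{t\le\tau}[a^2]_t-N\ge\frac34\sum_{t\le\tau}[a]_t^2-N\ge\frac38S_\tau-\Gamma-N.$$
For the compression errors, summation by parts and $e_1=0$ give
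$$\begin{aligned}\sum_{s\le\tau}\alpha_sa_s(e_s-e_{s+1})&=\sum_{s\le\tau}\alpha_{s+1}\delta_se_{s+1}-(1-\beta)\sum_{s\le\tau}\beta^{\tau-s}a_se_{s+1}\\&\ge-\sum_{s\le T}|\delta_se_{s+1}|-\frac18S_\tau-2J.\end{aligned}$$
Adding the two bounds shows that, for every $\tau\le T$,
$$\sum_{t\le\tau}\Big([a\tilde g]_t-\frac14a_t^2\Big)\ge-Q,\qquad Q:=\Gamma+N+2J+\sum_{s\le T}|\delta_se_{s+1}|.\tag{6}$$

**Truncated weights.** We use the momentum identity of Alacaoglu et al. (2020), in the form
$$a_tm_t=\beta a_{t-1}m_{t-1}+\beta\delta_{t-1}m_{t-1}+(1-\beta)a_t\tilde g_t.$$
Unrolling it gives $a_tm_t=[a\tilde g]_t+\sum_{s<t}\beta^{t-s}\delta_sm_s$.

The weights $w_t=1/\max\{b_t,\lambda\}$ are nonincreasing, and $w_t|m_s|\le|u_s|$ for $s\le t$. By (6) and Lemma 1(i),
$$\sum_tw_ta_tm_t\ge\frac14\sum_tw_ta_t^2-\frac Q\lambda-\rho\sum_t|\delta_tu_t|.$$
If $b_t\ge\lambda$, then $a_tu_t=w_ta_tm_t$. Otherwise $\lambda>\sqrt\epsilon$ and $w_t=1/\lambda$, so
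$$a_tu_t-w_ta_tm_t=(1-b_t/\lambda)a_tu_t\ge-\tfrac18w_ta_t^2-2\lambda u_t^2.$$
Therefore
$$\frac{w_TS_T}8\le\sum_ta_tu_t+\frac Q\lambda+\rho\sum_t|\delta_tu_t|+2\lambda\,\mathbf 1\{\lambda>\sqrt\epsilon\}\sum_tu_t^2.\tag{7}$$

**Summing over coordinates.** In vector notation, smoothness gives
$$\|\delta_t\|\le\eta L\|u_t\|,\qquad\sum_t\langle\nabla_t,u_t\rangle\le\Delta/\eta+\eta LTD^2/2.$$
Moreover, $\nabla_t-[\nabla]_t=\beta^t\nabla_1+\sum_{s<t}\beta^{t-s}\delta_s$ and $\sum_{t\ge1}\beta^{2t}\le\rho/2$. By Young's convolution inequality,
$$\sum_j\Gamma_j\le\rho\|\nabla_1\|^2+2T(\rho\eta LD)^2.$$
Cauchy–Schwarz now gives $\sum_jQ_j\le T\mathcal R$ and $\sum_{t,j}|\delta_{t,j}u_{t,j}|\le\eta LTD^2$. Summing (7) over coordinates and dividing by $T$ completes the proof. ∎

**Lemma 3.** *There is $K=K(\beta_1,\beta_2)\ge1$ with the following property. Let $a,\eta,L'>0$, $\epsilon\ge0$ and $b=\sqrt{a^2+\epsilon}$. There are $L'$-smooth functions $\phi,\psi:\mathbb R\to\mathbb R$ with $\phi(0)=0$, $-3a\le\phi'\le a$ and $-a\le\psi'<0$, such that the iterates of uncompressed AMSGrad on $\psi$, started at $x_1=0$, satisfy for all $t\ge0$*
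$$\phi(x_{t+1})\ge\frac{t\eta a^2}{Kb},\qquad\Big|\sum_{s\le t}(\phi'-\psi')(x_s)\Big|\le Ka\Big(1+\frac b{\eta L'}\Big).$$

*Proof.* Set
$$\mu=(1-\beta_1)\sqrt{1-\beta_2},\qquad\kappa=\mu^2/80,\qquad\nu=\eta a/b,\qquad\ell=4\max\{a/L',\nu/\mu\}.$$
Define two continuous functions on $[0,40\ell]$, linear between the specified pieces:

- $\pi=1$ on $[0,36\ell]\cup[39\ell,40\ell]$, and $\pi=\kappa$ on $[37\ell,38\ell]$.
- $\chi=0$ on $[0,35\ell]\cup\{40\ell\}$, and $\chi=1$ on $[36\ell,39\ell]$.

Extend them periodically to $x\ge0$ and by constants to $x<0$. Let $\psi'=-a\pi$, which is $L'$-Lipschitz.

The first gradient is $-a$, so $\sqrt{1-\beta_2}\,b\le b_t\le b$. All gradients are negative, and hence
$$\mu\,\pi(x_t)\,\nu\le x_{t+1}-x_t\le\nu/\mu\le\ell/4.\tag{8}$$

**Time spent in one period.** Fix a half-open period, and let $N$ be the number of iterates in its copy of $[37\ell,38\ell]$. At the $i$-th such iterate, $|m_t|\le a(\kappa+\beta_1^i)$. These $N$ steps cover a distance of at least $3\ell/4$, so
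$$3\ell/4\le N\kappa\nu/\mu+\nu/\mu,\qquad\text{and hence}\qquad N\ge40\ell/(\mu\nu).$$
Outside the copy of $[36\ell,39\ell]$ we have $\pi=1$. By (8), at most $37\ell/(\mu\nu)+2\le38\ell/(\mu\nu)$ iterates of the period lie there. Thus $\chi(x_t)=1$ for at least half the iterates of each period.

**Defining $\phi$.** On each period, set
$$\phi'=a-\alpha\chi,\qquad\alpha=\frac{\sum(a-\psi'(x_t))}{\sum\chi(x_t)}\in[0,4a],$$
where the sums run over the iterates of that period. Set $\phi'=a$ for $x<0$. Since $\chi$ vanishes at the ends of each period, $\phi'$ is continuous. Its Lipschitz constant is at most $4a/\ell\le L'$.

The function $\chi$ is supported in the last eighth of each period, so $\int_0^x\chi\le x/8$ and $\phi(x)\ge ax/2$ for $x\ge0$. By (8), $x_{t+1}\ge t\mu\kappa\nu$. This proves the first claim.

By the choice of $\alpha$, the sum of $(\phi'-\psi')(x_t)$ over each complete period is zero. An incomplete period has at most $40\ell/(\mu\kappa\nu)+1$ terms, each of magnitude at most $3a$. Since $\ell/\nu=4\max\{b/(\eta L'),1/\mu\}$, the second claim follows. ∎
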